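# Layer-wise pre-training recovers random sign networks of polynomial depth from unlabelled data with small margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pre-training and fine tuning in a multi-layer version of Ohzeki's margin model. The teacher is a fully connected network of sign units with independent Gaussian weights, width $N$, and any depth $D$ polynomial in $N$. The inputs are uniform binary patterns, conditioned to have margin $g$ at every hidden unit. We assume $N^{-b}\le g\le N^{-1/b}/(ND)$ for a constant $b$, so the conditioning removes a vanishing fraction of the patterns. We prove that a greedy layer-wise algorithm recovers all hidden weights, up to the signs and order of the units, without using labels. Its time and sample size are quasi-polynomial in $N$. Fine tuning then attains generalization error $\epsilon$ with $O(N\epsilon^{-1}\log\epsilon^{-1})$ labels, whatever the depth. On the same data, a learner that only measures correlations with the label needs exponentially many queries, or exponentially small tolerance, in $\min(D,N)$.

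## 1. Introduction

The first successful deep networks were trained in two stages. The layers were fitted one at a time to unlabelled data, and labelled data were then used to adjust the classifier [1]. Ohzeki [2] proposed a model for the information used in the first stage. In it, the structure of the data is a margin: inputs avoid a slab around the decision boundary. He evaluated the resulting generalization error for a single perceptron by the replica method. He set aside the multi-layer network, which motivated the model, as too difficult to evaluate. This leaves open whether margins allow a deep network to be learned layer by layer.

For one unit, Cao and Vempala [3] gave a polynomial-time unsupervised algorithm, valid for affine images of symmetric log-concave product distributions. Guarantees for several layers are known in other settings. These include sparse generative networks [4], tree-structured hierarchies [5, 6], hierarchies whose intermediate levels are labelled [7], and approximate learning of random networks of constant depth [8]. For dense random sign networks without a margin, statistical-query learning has a cost exponential in the depth [9, 10].

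Here we impose the margin on every hidden unit of such a dense network. We show that a polynomially small margin suffices to recover the hidden layers in quasi-polynomial time, even when the depth is polynomial in the width. To our knowledge, this is the first such recovery result from independent samples, labelled or not.

The margin has two roles. First, it makes the characteristic function of a layer's input detectably large along each weight vector, at every frequency scale. The algorithm follows these rays from low to high frequency. Second, it corrects errors. Once the weights are known to an accuracy finer than the margin, the hidden units are computed exactly on all data, and errors do not accumulate with depth.

Section 2 states the results and constructs a list containing the weight vectors of one layer. Section 3 removes the false candidates and treats fine tuning and learning from labels. Section 4 summarizes the results and their limitations.

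## 2. Analysis of pre-training in a deep network

### 2.1 Problem setting

Let $W_1,\dots,W_D$ be $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. For $x\in\{\pm1\}^N$, the teacher computes

$$
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\operatorname{sgn}z_\ell,\qquad y=\operatorname{sgn}(w_0\cdot h_D).
$$

Write $\mathbb E_x$ and $\mathbb P_x$ for expectation and probability under uniform $x$, and put

$$
M(x)=\prod_{\ell,j}\mathbf 1\{|z_{\ell j}|>g\},\qquad Z=\mathbb E_xM .
$$

The data distribution $P_g$ is uniform on $\{M=1\}$. We fix $b>1$ and assume

$$
N^{-b}\le g\le \frac{N^{-1/b}}{ND}. \tag{1}
$$

An example is $D=N$, $g=N^{-3}$. The learner knows $N,D,g,b$. Time is counted in real arithmetic, and all statements concern $N\to\infty$.

**Theorem 1 (pre-training).** *Under (1), there is a randomized algorithm that uses at most $\exp((\log N)^{c_0})$ unlabelled samples and operations, with $c_0$ an absolute constant, and has the following property. With probability $1-o(1)$ over the teacher, the samples and the algorithm, it recovers every row of $W_1,\dots,W_D$ within Euclidean distance $N^{-b-2}$, up to a signed permutation of the units in each layer. Up to the same relabelling, the recovered network computes $h_1,\dots,h_D$ exactly on the support of $P_g$.*

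**Theorem 2 (fine tuning).** *After this pre-training, for any $w_0$ and $0<\epsilon<1/2$, one linear program on $O(N\epsilon^{-1}\log\epsilon^{-1})$ labelled samples gives generalization error at most $\epsilon$, with probability $1-o(1)$.*

A correlation query with tolerance $\tau$ specifies a function $\varphi$ with $|\varphi|\le1$. It receives any number within $\tau$ of $\mathbb E_{P_g}[y\varphi(x)]$. A general statistical query [11] may ask for the mean of any bounded function of $(x,y)$.

**Theorem 3 (labels alone).** *Let $w_0$ be an independent standard Gaussian vector, and let $\tau=e^{-c\min(D,N)}$ for a small constant $c>0$. Assume (1). Every learner making at most $1/\tau$ correlation queries with tolerance $\tau$ can be answered so that its error is at least $1/2-\tau$, with probability $1-O(\tau)-o(1)$. If $g=0$ and $D\le N^b$, the same holds for general statistical queries.*

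The case $g=0$ is essentially that of [9, 10]. We include Theorem 3 to make the comparison on the same data distribution.

**Conventions.** Put $L=\lceil\log N\rceil$. Quasi-polynomial means at most $\exp(L^{O(1)})$. The abbreviation w.h.p. means that the failure probability is smaller than every power of $N$. Such statements can therefore be imposed on all units simultaneously. Constants $c,C>0$ may change from line to line, and $G$ denotes a standard normal variable.

W.h.p., each $W_\ell$ has norm at most $3$, and all entries of $W_\ell$ and $W_\ell W_\ell^{\mathsf T}-\mathrm{Id}$ are at most $N^{-2/5}$ in modulus. For fixed $x$, the fields $z_{\ell j}$ are independent standard normal variables. Markov's inequality therefore gives

$$
1-Z\le N^{-1/(2b)} \tag{2}
$$

with probability $1-o(1)$. We use these bounds throughout.

When treating layer $\ell$, we write $h=h_{\ell-1}$. The rows of $W_\ell$ are $v_j$, and $z_j=v_j\cdot h$. The preceding fields are $z'_i$, so that $h_i=\operatorname{sgn}z_i'$. For $\ell=1$, the learner creates $z_i'=x_i|G_i|$ with independent normal variables $G_i$, which are then included in $\mathbb E_x$. Our main object is

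$$
\Phi(\omega)=\mathbb E_{P_g}e^{\mathrm i\omega\cdot h}.
$$

It can be estimated from unlabelled data once the preceding layers are known.

### 2.2 Replicated inputs and hidden representations

We first show that hidden representations remain well spread at every depth. Replicas are used only in integer numbers.

**Lemma 1.** *Fix a bounded function $\chi$, and let $\psi(t)=\log\mathbb Ee^{t\chi(G)}$. W.h.p., for every $\ell$, every $t\in\mathbb R^N$ and every $r\ge0$,*

$$
\mathbb P_x\Big(\sum_i[t_i\chi(z_{\ell i})-\psi(t_i)]>r\Big)\le Ce^{-c\min(r,N)} .
$$

*The constants do not depend on $\chi$.*

*Proof.* We use two published facts.

* If a centred Gaussian vector $(G_\mu)$ has unit variances and covariance at most $2\,\mathrm{Id}$, then $\mathbb E\prod_\mu f_\mu(G_\mu)\le\prod_\mu(\mathbb Ef_\mu(G)^2)^{1/2}$ for nonnegative $f_\mu$ [12, Theorem 1].
* Take $N$ independent identically distributed vectors in $\mathbb R^n$ with bounded sub-Gaussian norm. If $n\le c_1N$ for a small $c_1$, their empirical second-moment matrix is within $1/6$ of its mean in operator norm, with probability $1-e^{-cN}$ [13, Remark 5.40].

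Draw $n\le c_1N$ independent uniform inputs. Let $Q_\ell$ be the matrix of overlaps $h_\ell^\mu\cdot h_\ell^\nu/N$. Given the earlier layers, the vectors $(z^\mu_{\ell i})_\mu$ are independent Gaussians with covariance $Q_{\ell-1}$.

Suppose $\|Q_{\ell-1}-\mathrm{Id}\|\le1/2$. By the first fact, the corresponding sign vectors are sub-Gaussian. Their second-moment matrix is $(2/\pi)\arcsin Q_{\ell-1}$, taken entrywise. The arcsine has nonnegative Taylor coefficients, and the operator norm is submultiplicative under entrywise products. This matrix is therefore within $(2/\pi)\arcsin(1/2)=1/3$ of the identity. The second fact, which also applies to $Q_0$, now gives $\|Q_\ell-\mathrm{Id}\|\le1/2$ for all $\ell$, with probability $1-e^{-cN}$.

Let $\psi^*$ be the Legendre transform of $\psi$, and put $\bar\chi_i=n^{-1}\sum_\mu\chi(z^\mu_{\ell i})$. Conditionally on such a $Q_{\ell-1}$, the first fact and Chernoff's bound give $\mathbb P(n\psi^*(\bar\chi_i)>2r)\le2e^{-r}$. Thus $\mathbb Ee^{n\psi^*(\bar\chi_i)/4}\le3$, and independence over $i$ yields

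$$
\sum_i\psi^*(\bar\chi_i)\le12N/n \tag{3}
$$

except with probability $e^{-cN}$. By Markov's inequality, w.h.p. the teacher is such that (3) fails on at most a fraction $e^{-cN}$ of input tuples, for every $n\le c_1N$ and every $\ell$.

For $r$ larger than a constant, take $n=\lceil12N/r\rceil$. If all $n$ inputs belong to the event in the lemma, averaging over them contradicts (3). That event consequently has probability at most $e^{-cN/n}\le e^{-c'\min(r,N)}$. ∎

For the artificial fields preceding layer 1, the lemma is Chernoff's bound. If $\chi$ is odd and $|\chi|\le1$, then $\psi(t)\le t^2/2$. Hence, for all unit vectors $u$,

$$
\mathbb P_x\Big(\Big|\sum_i u_i\chi(z_{\ell i})\Big|>r\Big)\le Ce^{-cr^2}. \tag{4}
$$

Only $r\le\sqrt N$ needs checking. In particular, each $h_\ell$ is sub-Gaussian.

Fix a real even Schwartz function $\mathcal K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\mathcal K_B(z)=B\mathcal K(Bz)$.

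**Lemma 2.** *Let $h(x)\in\{\pm1\}^N$ be sub-Gaussian as in (4). Let $|f(x,z)|\le1$, and let $v\sim\mathcal N(0,\mathrm{Id}/N)$ be independent of $h$ and $f$.*

*(a) If the Fourier transform of each $f(x,\cdot)$ vanishes on $(-B,B)$, where $L\le B\le N^{1/3}$, then*

$$
\mathbb E_v\sup_{|\delta|\le B/L}\big|\mathbb E_xf(x,v\cdot h)e^{\mathrm i\delta\cdot h}\big|\le Ce^{-cB^2/L}.
$$

*(b) Without this assumption, except with probability $e^{-N^c}$,*

$$
|\mathbb E_xf(x,v\cdot h)-\mathbb E_{x,G}f(x,G)|\le N^{-1/4}.
$$

*If also $\int|f(x,z)|dz\le\Delta$ for every $x$, where $\Delta\ge N^{-O(1)}$, the bound is $\Delta N^{-1/4}$.*

*Proof.* (a) Let $f_d(x)$ be the normalized Hermite coefficients of $f(x,\cdot)$, and put $\rho=h(x)\cdot h(x')/N$. Then

$$
\mathbb E_v|\mathbb E_xf(x,v\cdot h)|^2=\mathbb E_{x,x'}\sum_df_d(x)\overline{f_d(x')}\rho^d .
$$

The event $|\rho|>1/2$ contributes at most $Ce^{-cN}$. Elsewhere the sum is bounded by $\sup_x\sum_d2^{-d}|f_d(x)|^2\le\|f*\gamma\|_\infty^2$, where $\gamma$ is the normal density of variance $1/2$. Since $f*\mathcal K_{B/3}=0$,

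$$
\|f*\gamma\|_\infty\le\|\gamma-\gamma*\mathcal K_{B/3}\|_1\le Ce^{-cB^2}.
$$

The same estimate holds after multiplying $f$ by any monomial in $h$.

Expand $e^{\mathrm i\delta\cdot h}$ to order $k=\lfloor c_2B^2/L\rfloor$. By (4), the remainder has mean at most $(C|\delta|/\sqrt k)^k\le e^{-k}$. There are at most $N^k$ monomials, each with coefficient at most $N^k$. A small $c_2$ proves (a).

(b) Take $B=N^{1/30}$. Part (a) makes the contribution of $f-f*\mathcal K_B$ negligible. The function $f*\mathcal K_B$ has $z$-derivative at most $CB$, or at most $CB^2\Delta$ under the integrability assumption. By (4), $v\mapsto\mathbb E_x(f*\mathcal K_B)(x,v\cdot h)$ has the same Lipschitz bound up to a constant. Gaussian concentration proves (b). ∎

### 2.3 Characteristic function along a weight vector

Later margins also affect $\Phi$, possibly more strongly than the margin of the unit being sought. The next lemma shows that they cannot cancel its contribution over a whole frequency scale.

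**Lemma 3.** *For every $C_1$ there is $C_2$ such that w.h.p. the following holds. For each $j$ and each $\xi\in[L^4,N^{C_1}]$, some $\theta\in[\xi,2\xi]$ satisfies $|\Phi(\theta v_j)|\ge N^{-C_2}$.*

*Proof.* Let $A_\pm(x)$ be the value of $M$ when the output of unit $j$ is clamped to $\pm1$ and its own margin factor is omitted. These functions are independent of $v_j$, and

$$
M=A_+\mathbf 1\{z_j>g\}+A_-\mathbf 1\{z_j<-g\}. \tag{5}
$$

Put $B=L^2$ and $\nu_\pm(t)=\mathbb E_xA_\pm e^{\mathrm itz_j}$. Replace $e^{\mathrm i\theta z}\mathbf 1\{\pm z>g\}$ by its convolution with $\mathcal K_B$. This replaces $Z\Phi(\theta v_j)$ by

$$
S(\theta)=\sum_\pm\frac{\pm\mathrm i}{2\pi}\int\widehat{\mathcal K}(t/B)\,\nu_\pm(t)\,\frac{e^{\pm\mathrm i(\theta-t)g}}{\theta-t}\,dt .
$$

By Lemma 2(a), the mean error is at most $Ce^{-cL^3}$. Both expressions are $N$-Lipschitz in $\theta$. A grid of spacing $e^{-L^2}$ shows that w.h.p. the error is at most $e^{-L^2/2}$ throughout $[L^4,2N^{C_1}]$.

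By Lemma 2(b), the numbers $a_\pm=\mathbb E_xA_\pm\mathcal K_B(z_j)$ equal $\mathbb E_xA_\pm/\sqrt{2\pi}+o(1)$. Equations (2) and (5) give $a_++a_-\ge1/3$.

If $\xi\ge2\pi/g$, choose $\theta\in[\xi,2\xi]$ with $e^{\mathrm i\theta g}=\mathrm i$. Then $S(\theta)=-(a_++a_-+o(1))/\theta$, which suffices.

If $\xi<2\pi/g$, then $S$ is analytic and bounded by a constant on $\xi/2\le|\theta|\le4\xi$. On the circle $|\theta|=\xi$, the mean of $1/(\theta-t)$ is zero. The mean of the entire function $(e^{\pm\mathrm i(\theta-t)g}-1)/(\theta-t)$ is $\pm\mathrm ig+O(g^2B)$. The mean of $S$ is therefore $-g(a_++a_-+o(1))$.

Apply the two-constants theorem to the annulus slit along $[\xi,2\xi]$. The slit has harmonic measure at least an absolute constant from every point of the circle. Hence

$$
g/4\le\max_{|\theta|=\xi}|S|\le C\Big(\max_{[\xi,2\xi]}|S|\Big)^c .
$$

Since $g\ge N^{-b}$, the lemma follows. ∎

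### 2.4 Search for large Fourier coefficients

Unlike the Goldreich–Levin algorithm [14], our learner cannot choose inputs. It needs a procedure that locates a large Fourier coefficient near a given frequency from samples alone. We obtain one by treating a rapidly oscillating part of the preceding sign function as noise.

Fix a real odd Schwartz function $\zeta_*$ with $\int_0^\infty\zeta_*>0$ and Fourier support in $1\le|t|\le2$. Multiply it by a sufficiently small absolute constant $c_*$. In particular, it is then a mixture of exponentials $e^{\mathrm itz}$ with total absolute weight at most $1$. Given a fixed power $R\ge L^4$ of $L$, put

$$
\Lambda=RL^2,\qquad \zeta_i=\zeta_*(\Lambda z_i').
$$

For a set $S$, write $\zeta_S=\prod_{i\in S}\zeta_i$, and similarly for other vectors.

**Lemma 4.** *W.h.p. the following holds for all $|\delta|\le5R$, even if each $\zeta_i$ is perturbed by at most $1/N$. For complex $|\lambda_i|,|s_i|\le2$, let*

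$$
\Pi=\prod_i\big[\cos\delta_i+\mathrm i(\lambda_ih_i+s_i\zeta_i)\sin\delta_i\big].
$$

*(a) The part of $\Pi$ of degree $d\ge1$ in $(h,\zeta)$ has root mean square at most $(CR/\sqrt d)^d$.*

*(b) Suppose all $\lambda_i=1$, with $s_i=0$ on a set $U$ and $s_i=s\in[-1,-1/2]$ elsewhere. Then*

$$
\mathbb E_x|\Pi|\le C\exp\Big(-\frac c\Lambda\sum_{i\notin U}\sin^2\delta_i\Big).
$$

*Proof.* (a) Put $m_i=\lambda_ih_i+s_i\zeta_i$ and $Y=|\sum_im_i\sin\delta_i\cos\delta_i|$. Replace each $m_i$ by $rm_i$, with $r$ complex. Applying $1+t\le e^t$ to the squared modulus of each factor bounds the product by $\exp(|r|Y+C|r|^2R^2)$. Cauchy's estimate at radius $\min(d/Y,\sqrt d/R)$ bounds the coefficient of $r^d$ by $C^d\max(Y/d,R/\sqrt d)^d$. By (4), $Y$ is sub-Gaussian at scale $CR$, which proves (a).

(b) Put $\chi(z)=2\operatorname{sgn}(z)\zeta_*(\Lambda z)-\zeta_*(\Lambda z)^2$. Let $t_i=|s_i|\sin^2\delta_i/2$. Since $s_i^2\le|s_i|$,

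$$
|\Pi|\le\exp\Big(-\sum_it_i\chi(z_i')+o(1)\Big).
$$

Apply Lemma 1 to $-C_0t$, for a sufficiently large absolute constant $C_0$. The variable in that lemma is bounded by $CR^2<N$. Integrating its tail gives

$$
\mathbb E_x|\Pi|\le C\exp\Big(C_0^{-1}\sum_i\psi(-C_0t_i)\Big).
$$

We have $|\chi|\le Cc_*$, $\mathbb E\chi(G)\ge cc_*/\Lambda$, and $\mathbb E\chi(G)^2\le Cc_*^2/\Lambda$. For small $c_*$, it follows that $\psi(-C_0t)\le-ct/\Lambda$ on $0\le t\le1/2$. ∎

The next lemma extracts a direction from a tensor. Amplifying a planted direction by contractions is a familiar idea in tensor decomposition [15]; related covering results appear in [16]. The norm $\|T\|$ is the Hilbert–Schmidt norm.

**Lemma 5.** *Let $T\ne0$ be an order-$a$ tensor on $\mathbb R^N$ with values in a finite-dimensional Hilbert space. Given $T$ and $\kappa\in[1/N,1]$, one can list $N^{O(a/\kappa^2)}$ unit vectors, in time polynomial in this number and the size of $T$, with the following property. If $|w|=1$ and $|T(w,\dots,w)|\ge\kappa^a\|T\|$, some listed $e$ has $e\cdot w\ge\kappa/3$.*

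*Proof.* Put $n=\lceil6/\kappa^2\rceil$. Contract the first $0,1,\dots,a-1$ indices with all integer vectors having at most $n$ nonzero entries, each of modulus at most $nN$. For every nonzero resulting tensor $T'$, define a real positive semidefinite matrix $\Sigma$ of trace $1$ by

$$
u^{\mathsf T}\Sigma u=\|T'(u,\cdot)\|^2/\|T'\|^2 .
$$

List an orthonormal eigenbasis of $\Sigma$, with both signs. If $w^{\mathsf T}\Sigma w>1/n$, this supplies the required $e$. Suppose that this never happens.

Let $n_i=\min(\lceil1/|w_i|\rceil,N)$. Choose the vector with the single entry $\operatorname{sgn}(w_i)n_i$ in position $i$ with probability $|w_i|/(2n_i)$, and choose zero otherwise. These probabilities sum to at most $1$. The sum $u$ of $n$ independent choices satisfies

$$
\mathbb Eu=nw/2,\qquad \mathbb Euu^{\mathsf T}\preceq n\,\mathrm{Id}+n^2ww^{\mathsf T}/4 .
$$

Consequently,

$$
\mathbb E\|T'(u,\cdot)\|^2\le\tfrac54n\|T'\|^2,\qquad
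\mathbb E|T'(u,w,\dots,w)|^2\ge\tfrac14n^2|T'(w,\dots,w)|^2 .
$$

Some allowed contraction thus multiplies $|T'(w,\dots,w)|^2/\|T'\|^2$ by at least $n/5$. After $a$ contractions this ratio is at least $(n\kappa^2/5)^a>1$, a contradiction. ∎

For the rest of this section, take $R=L^4$. Assume that the rows of all preceding layers are known within $N^{-b-2}$. The errors in these estimates may depend arbitrarily on the teacher.

**Lemma 6.** *Fix $C_2$. W.h.p. over the teacher, a randomized procedure with quasi-polynomial time and sample size maps any $\omega$ to a list of unit vectors with the following property. If*

$$
R\le|\delta|\le5R,\qquad|\Phi(\omega+\delta)|\ge N^{-C_2},
$$

*then, with probability $1-e^{-N}$, some listed $e$ has $e\cdot\delta\ge R^{-3}$.*

*Proof.* List all signed coordinate vectors. We may then assume $|\delta|_\infty\le R^{-3}$.

For $\ell\ge2$, let $w_i$ be the rows of $W_{\ell-1}$ and $\hat w_i$ their estimates. We use $\zeta_i=\zeta_*(\Lambda\hat w_i\cdot h_{\ell-2})$. These values can be computed on the data, and Lemma 4 permits the perturbation. Put $H=Me^{\mathrm i\omega\cdot h}/Z$.

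*Step 1: a large coefficient.* Consider the polynomial

$$
q(s)=\mathbb E_xH\prod_i[\cos\delta_i+\mathrm i(h_i+s\zeta_i)\sin\delta_i]=\sum_aq_as^a .
$$

We have $|q(0)|\ge e^{-a_0}$, where $a_0=\lceil C_2L\rceil$. Lemma 4(b) gives $|q|\le Ce^{-cL^2}$ on $[-1,-1/2]$. Lemma 4(a) and Cauchy's estimate give $\sum_{a>a_1}|q_a|\le e^{-L^2}$ for some $a_1=O(R^2)$.

Some $a\in[a_0,a_1]$ must satisfy $|q_a|\ge100^{-a}$. Otherwise the part of $q$ of degree below $a_0$ is at most $3\cdot100^{-a_0}$ on $[-1,-1/2]$. Chebyshev's extremal inequality then gives $|q(0)|\le3(6/100)^{a_0}$, a contradiction. The procedure tries every $a$ in this range.

*Step 2: separation of the variables.* Include each index in a set $I$ independently with probability $p=R^{-2}$. Put $t_i=\tan\delta_i$ and

$$
X=\prod_{i\notin I}\Big(\cos\delta_i+\frac{\mathrm ih_i\sin\delta_i}{1-p}\Big),\qquad
Y=\mathrm i^a\prod_{i\in I}\cos\delta_i\sum_{S\subset I,\ |S|=a}t_S\zeta_S .
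$$

Averaging one index at a time gives $\mathbb E_I\mathbb E_xHXY=p^aq_a$. Since $|X|\le C$ and $|Y|\le N^a$, with probability at least $N^{-2a}$ over $I$ we have

$$
|\mathbb E_xHXY|\ge(p/200)^a .
$$

Let $k=R^2L$, and let $\mathbf m$ be the vector of multilinear monomials of degree at most $k$ in $(h_i)_{i\notin I}$. Write the truncation of $X$ to degree $k$ as $\mathbf c\cdot\mathbf m$. The product formula gives $|\mathbf c|\le C$. By Lemma 4(a), the truncation error has root mean square at most $2^{-k}$, while that of $Y$ is at most $(CR)^a$. Since $a\log R=o(k)$,

$$
\Big|\sum_St_S\,\mathbb E_xH\zeta_S(\mathbf c\cdot\mathbf m)\Big|\ge\tfrac12(p/200)^a,\qquad
\mathbb E_x|\mathbf c\cdot\mathbf m|^2\le C. \tag{6}
$$

*Step 3: approximate orthogonality.* Let $M^I$ be the product of the margin factors of all units before layer $\ell$, except the units of layer $\ell-1$ indexed by $I$. We claim that w.h.p., outside an event of probability $N^{-k}$ over $I$,

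$$
|\mathbb E_xM^I\zeta_S\zeta_{S'}h_J|\le N^{-3k} \tag{7}
$$

for all distinct $a$-subsets $S,S'$ of $I$ and all $J\subset I^c$ with $|J|\le2k$.

For $\ell=1$, the expectation vanishes by oddness. Otherwise choose $i_0\in S\triangle S'$. The product $\zeta_S\zeta_{S'}$ is a mixture, of total weight at most $1$, of exponentials $\exp(\mathrm i\sum_i\theta_i\hat w_i\cdot h_{\ell-2})$. Here $|\theta_i|\le4\Lambda$ and $|\theta_{i_0}|\ge\Lambda$. Rounding the $\theta_i$ to integers $n_i$ gives

$$
\sum_i\theta_i\hat w_i=\sum_in_iw_i+\delta',\qquad|\delta'|\le CR .
$$

Both $M^I$ and $h_J$ are independent of $w_{i_0}$. Lemma 2(a), applied to that row with $B=\Lambda/2$, gives the bound $Ce^{-cL^{11}}$ uniformly in $\delta'$. There are only $N^{O(k)}=e^{O(L^{10})}$ choices of the sets and integers. Markov's inequality proves the claim, uniformly in the estimates $\hat w_i$.

*Step 4: the tensor.* Let $\mathcal E$ be the set of inputs on which the learned fields of all units occurring in $M^I$ exceed $g/2$ in modulus. Induction over layers shows that these units are computed exactly on $\mathcal E$, and that $M^I\le\mathbf 1_{\mathcal E}$. Define

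$$
\Gamma=\mathrm{Id}+\mathbb E_x[\mathbf 1_{\mathcal E}\mathbf m\mathbf m^{\mathsf T}],\qquad
T_S=\Gamma^{-1/2}\,\mathbb E_x[H\zeta_S\mathbf m].
$$

Regard $T$ as a vector-valued tensor supported on increasing $a$-tuples from $I$. For arbitrary vectors $\mathbf c_S$, the bound $|H|\le2M^I$ and (7) give

$$
\Big|\mathbb E_xH\sum_S\zeta_S\,\mathbf c_S\cdot\mathbf m\Big|^2
\le4\,\mathbb E_xM^I\Big|\sum_S\zeta_S\,\mathbf c_S\cdot\mathbf m\Big|^2
\le4\sum_S\mathbf c_S^*\Gamma\mathbf c_S .
$$

Thus $\|T\|\le2$. On the other hand, (6), $\mathbf c^*\Gamma\mathbf c\le C$ and $|t|\le6R$ imply

$$
|T(w,\dots,w)|\ge(c/R^3)^a,\qquad w=t/|t| .
$$

The learner estimates $\Gamma$ using uniform inputs and estimates $\mathbb E_x[H\zeta_S\mathbf m]$ using data. Entrywise accuracy $N^{-10k}$ takes quasi-polynomially many samples. Since $\Gamma\succeq\mathrm{Id}$, it determines $T$ within $N^{-k}$.

Apply Lemma 5 to this estimate with $\kappa=c'/R^3$. We obtain $e\cdot t\ge cR^{-2}$. Since $|t-\delta|\le5R^{-5}$, this gives $e\cdot\delta\ge R^{-3}$. Repeating with $N^{3a}$ independent sets $I$ gives the stated probability. ∎

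**Proposition 7.** *For every constant $C$, in quasi-polynomial time one can produce a list of unit vectors that w.h.p. contains, for every $j$, a vector within $N^{-C}$ of $v_j/|v_j|$.*

*Proof.* Grow a tree from $\omega=0$, using fresh samples at every node. The children of $\omega$ are of two kinds:

* $\omega+R^{-3}e$, with $e$ in the list from Lemma 6;
* $r\omega$, with $r$ in a grid of spacing $N^{-C-2}$ in $[1,4]$.

By Lemma 3, choose $\theta_n\in[2^nR,2^{n+1}R]$ with $|\Phi(\theta_nv_j)|\ge N^{-C_2}$, until $\theta_n\ge N^{C+1}$. The root is within $3R$ of $\theta_0v_j$.

While the distance to the current target lies in $[R,5R]$, a child of the first kind reduces its square by at least $R^{-6}$. Once the distance is below $R$, a child of the second kind lies within $4R+1$ of the next target. A tree of depth $O(R^8L)$ therefore comes within $R$ of the last target. The tree has quasi-polynomial size. List its normalized nonzero nodes. ∎

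## 3. Verification of the candidates and fine tuning

The list contains many false candidates, and a gap in the data does not suffice to identify the true ones. For example, every coordinate vector has margin $1$. We must also exclude directions that might imitate a unit of a later layer.

### 3.1 Frequencies produced by the other layers

Put $V(z)=\mathbf 1\{|z|\le g\}$. For a set $U$ of at most $L$ units of layer $\ell-1$, let $A_U$ be the product of $\prod_{i\in U}V(z_i')$ and all margin factors in layers up to $\ell-2$. For $\ell=1$, take only $U=\emptyset$ and $A_U=1$.

**Lemma 8.** *Let $R'\ge L^4$ be a fixed power of $L$. W.h.p., for all such $U$ and all $|\delta|\le R'$,*

$$
|\mathbb E_xA_Ue^{\mathrm i\delta\cdot h}|\le C\exp\Big(-\frac{c}{R'L^2}\sum_i\sin^2\delta_i\Big)+e^{-R'} .
$$

*Proof.* Use Lemma 4 with $R'$ in place of $R$, all $\lambda_i=1$, and $s_i=-1$ outside $U$ and $0$ on $U$. Part (b) bounds $\mathbb E_x|\Pi|$ by the first term.

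By part (a), truncating $\Pi-e^{\mathrm i\delta\cdot h}$ at degree $k=R'^2L$ costs at most $2^{1-k}$. The truncation has $N^{O(k)}$ monomials $h_J\zeta_S$, with coefficients at most $1$. In each, $S$ is nonempty and disjoint from $J\cup U$.

For $\ell=1$, their expectations vanish. Otherwise apply Lemma 2(a) to a row indexed by $S$. It bounds the mean of $|\mathbb E_xA_Uh_J\zeta_S|$ by $Ce^{-cR'^2L^3}$. Sum over the monomials and over $U$, and use Markov's inequality. ∎

Put $K=L^{20}$. The next lemma says that the current and later layers can produce a large Fourier coefficient only through a small number of the current rows. It holds at all frequencies simultaneously.

**Lemma 9.** *Fix $C$. W.h.p., whenever $|\Phi(\omega)|\ge N^{-C}$, there are a set $U$ and a vector $\alpha$ with at most $K$ nonzero entries, each of modulus at most $e^K$, such that*

$$
\Big|\mathbb E_xA_U\exp\Big(\mathrm i\Big(\omega-\sum_j\alpha_jv_j\Big)\cdot h\Big)\Big|\ge e^{-K}. \tag{8}
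$$

*Proof.* Put $s=h_\ell$ and $W=W_{\ell+1}$. The product of the margin factors after layer $\ell$ has the form $\Psi(Ws)$, where $0\le\Psi\le1$ and $\Psi$ is independent of $W_1,\dots,W_{\ell+1}$. For the last layer, take $\Psi=1$ and an auxiliary Gaussian $W$.

*Step 1: inclusion–exclusion.* Expand the factors $1-V$ in layers $\ell-1$ and $\ell$, retaining products of fewer than $L$ factors $V$. By Bonferroni's inequalities, the error averaged over inputs and weights is at most $(2Ng)^L\le e^{-cL^2}$. It is therefore negligible w.h.p. There are at most $(2N)^L$ retained terms. One of them, $A=A_U\prod_{j\in J}V(z_j)$, satisfies

$$
|\mathbb E_xA\,\Psi(Ws)e^{\mathrm i\omega\cdot h}|\ge e^{-2L^2}. \tag{9}
$$

*Step 2: removal of high degrees.* Let $\mathcal O_t$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $d$ by $e^{-td}$. Put $n=L^3$, $t=L^{-4}$ and $\Psi'=(\mathrm{Id}-\mathcal O_t)^n\Psi$. Then $|\Psi'|\le2^n$. For $H=A\Psi'(Ws)$, we claim that w.h.p., for every retained $A$,

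$$
\sup_\omega|\mathbb E_xHe^{\mathrm i\omega\cdot h}|\le e^{-n}. \tag{10}
$$

Draw $m$ uniform inputs, and let $\sigma$ be the sum of their vectors $h$. Draw a second $m$-tuple independently, conditional on having the same sum. Call the joint law $\pi$. It does not depend on layer $\ell$ or later layers. Conditioning on $\sigma$ and applying Cauchy–Schwarz gives

$$
\sup_\omega|\mathbb E_xHe^{\mathrm i\omega\cdot h}|^{2m}\le\mathbb E_\pi\prod_{\mu=1}^{2m}H(x^\mu). \tag{11}
$$

Join two replicas when their overlap exceeds $1/2$ in modulus. A graph on $2m$ vertices with no isolated vertex contains a forest with at least $m$ edges. For independent inputs, (4) bounds this event by $C_me^{-cmN}$, by removing leaves successively.

The sum $\sigma$ takes at most $(m+1)^N$ values. Outside an event of $\pi$-probability $e^{-N}$, the density of $\pi$ relative to independent inputs is thus at most $(e(m+1))^N$. Fix a sufficiently large constant $m$. Then, with $\pi$-probability at least $1-2e^{-N}$, some replica is isolated. Label it $1$.

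For one row of $W_\ell$, write the fields of the replicas as $G_\mu=\rho_\mu G_1+\tilde G_\mu$ for $\mu>1$. The residuals are independent of $G_1$ and have variances at least $3/4$. With probability at least $4/5$, all residuals exceed $1/(10m)$ in modulus. They then determine the other signs whenever $|G_1|<1/(10m)$. Hence there are two sign patterns, differing only at replica $1$, each of probability at least a positive constant.

Except with probability $e^{-cN}$, both patterns occur on at least $cN$ rows. Any linear combination of $s^2,\dots,s^{2m}$ takes the same value on these two groups of rows. Thus $s^1$ is at distance at least $c\sqrt N$ from their span.

Conditioning on $Ws^2,\dots,Ws^{2m}$ now smooths $\Psi'(Ws^1)$ by an operator $\mathcal O_r$ with $r\ge c$. Therefore

$$
\Big|\mathbb E_W\prod_\mu\Psi'(Ws^\mu)\Big|\le2^{2mn}\max_d(td)^ne^{-cd}\le(C/L)^n .
$$

The exceptional events contribute at most $C2^{2mn}e^{-cN}$. Equation (11), Markov's inequality and a union bound over $A$ prove (10).

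*Step 3: reduction to a few rows.* The Hermite multipliers of $\Psi-\Psi'$ are at most $\min(1,ne^{-td})$. Truncating at degree $L^8$ has Gaussian root mean square error at most $ne^{-L^4}$. For each $x$, the vector $Ws$ is standard Gaussian, so w.h.p. the resulting error under $\mathbb E_x$ is at most $e^{-n}$.

Expand the truncated polynomial in the coordinates of $s$. Its coefficients have total modulus $N^{O(L^8)}$. By (9) and (10), there is a set $J$ with $|J|\le2L^8$ such that

$$
\Big|\mathbb E_xA_U\prod_{j\in J}f_j(z_j)\,e^{\mathrm i\omega\cdot h}\Big|\ge e^{-L^{10}},\qquad f_j\in\{\operatorname{sgn},\,V,\,V\operatorname{sgn}\}.
$$

Cut off each $f_j$ outside $[-L^6,L^6]$ and convolve it with the Fejér kernel of bandwidth $e^{L^{11}}$. The new function is bounded by $1$, and its Gaussian mean absolute error is at most $e^{-L^{11}/2}$. W.h.p., the corresponding errors under $\mathbb E_x$ are all at most $e^{-L^{11}/4}$.

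Each new function is a mixture of exponentials with frequencies at most $e^{L^{11}}$ and total weight at most $e^{2L^{11}}$. The product has weight at most $e^{4L^{19}}$. One of its exponentials satisfies (8). ∎

### 3.2 Selection of the weight vectors

Put $\Delta=N^{-2b-3}$ and $\xi_*=N^2/\Delta$. Let $4\eta$ be the threshold supplied by Lemma 3 for scales up to $\xi_*$. Call a unit vector $\hat v$ *admissible* if:

* $|\hat v|_\infty\le N^{-1/3}$; and
* for every $\xi=2^nL^4\le\xi_*$, $n\ge0$, some $\theta_n\in[\xi/2,4\xi]$ has $|\Phi(\theta_n\hat v)|\ge\eta$.

The function $\Phi$ is $\sqrt N$-Lipschitz. We check the first condition directly. For the second, we estimate $\Phi(\theta\hat v)$ within $\eta/2$ on a grid of spacing $\eta/(2\sqrt N)$, and require an estimate of modulus at least $2\eta$ at every scale. Every accepted vector is admissible. Taking a sufficiently large $C$ in Proposition 7 ensures that, for every $j$, a vector within $\Delta/\sqrt N$ of $v_j/|v_j|$ is accepted.

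**Proposition 10.** *W.h.p., every admissible vector can be written as*

$$
\hat v=\sum_j\alpha_jv_j+\beta+r,\qquad|r|\le\Delta/N,
$$

*where $\alpha$ and $\beta$ each have at most $K^7$ nonzero entries.*

*Proof.* Put $R_1=K^3$. We prove by induction that

$$
\theta_n\hat v=\sum_j\alpha_jv_j+\beta+\delta,\qquad|\delta|\le R_1,\qquad|\operatorname{supp}\beta|\le256nR_1^2, \tag{12}
$$

with $\alpha$ satisfying the bounds in Lemma 9. For $n=0$, take $\alpha=\beta=0$.

Multiply (12) by $\theta_{n+1}/\theta_n\le16$, retaining the same letters. Lemma 9, applied to $\theta_{n+1}\hat v$, supplies $U$ and $\alpha'$. With $\gamma=\alpha-\alpha'$, the frequency

$$
\omega'=\sum_j\gamma_jv_j+\beta+\delta
$$

satisfies $|\mathbb E_xA_Ue^{\mathrm i\omega'\cdot h}|\ge e^{-K}$. Reducing the entries of $\beta$ modulo $\pi$ preserves this modulus. Since $n=O(L)$, the reduced vector has norm $O(R_1\sqrt L)$.

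We claim that $|\gamma|_\infty\le2R_1L^2$. Otherwise round $\gamma$ to an integer vector. The rounding error, the reduced $\beta$ and $\delta$ together contribute a frequency of norm at most $R_1L$. Apply Lemma 2(a), with $B=R_1L^2$, to a row with a large coefficient. Its bound $Ce^{-cR_1^2L^3}$ survives a union bound over the $e^{O(K^2)}$ choices of $U$ and the integer vector. This contradicts the lower bound $e^{-K}$.

The reduced frequency thus has norm at most $KR_1$, and $|\sum_j\gamma_jv_j|_\infty=o(1)$. Lemma 8, with $R'=KR_1$, yields

$$
\sum_i\sin^2\omega_i'\le CK^2L^2R_1\le R_1^2/2 .
$$

At most $256R_1^2$ indices have $|\delta_i|>1$. Outside these indices and $\operatorname{supp}\beta$, we have $|\omega_i'|\le1.1$, and hence $\omega_i'^2\le2\sin^2\omega_i'$. Take this part of $\omega'$ as the new $\delta$, the remaining part as the new $\beta$, and $\alpha'$ as the new $\alpha$. This proves (12) at the next scale.

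At the last scale $\theta_n\ge\xi_*/4$. Dividing by $\theta_n$ proves the proposition. ∎

**Proof of Theorem 1.** Suppose the preceding layers have been recovered. Draw $\lceil N/\Delta\rceil$ fresh samples. For each accepted candidate, let $\hat g(\hat v)$ be the minimum of $|\hat v\cdot h|$ over them. Discard candidates with $\hat g<g/2$. Group the others by the relation $|\hat v\cdot\hat v'|>1/2$. From each group choose the candidate with largest $\hat g$, and output $g\hat v/\hat g(\hat v)$. We show that this recovers the layer.

Consider the representation in Proposition 10. The rows occurring in it are asymptotically orthonormal, even after deleting the coordinates in $\operatorname{supp}\beta$. Since $|\hat v|_\infty\le N^{-1/3}$, it follows that $|\alpha|=1+o(1)$ and $|\beta|_\infty\le2N^{-1/3}$.

Choose $j$ with largest $|\alpha_j|$, and change the sign of $\hat v$ if necessary so that $\alpha_j>0$. Then

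$$
\hat v=\alpha_j(v_j+u)+r,\qquad u=\sigma\tilde v+\tilde\beta .
$$

Here $\tilde v$ is a combination of other rows with a unit coefficient vector, $0\le\sigma\le K^4$, and $\tilde\beta$ is $K^7$-sparse with $|\tilde\beta|_1\le1/4$. Round the coefficients of $u$ to multiples of $\Delta/N^2$, which leaves $|r|\le2\Delta/N$. There are now quasi-polynomially many choices, so Lemma 2(b) can be applied to all of them.

Put $d=\min(\sigma,1)+|\tilde\beta|$. We first show that

$$
\mathbb P_x(-1\le u\cdot h\le-d/4)\ge L^{-O(1)}. \tag{13}
$$

For $i\ne i'$, Lemma 2(b) in the preceding layer gives $|\mathbb E_xh_ih_{i'}|\le N^{-1/4}$. For $\ell=1$, these correlations vanish. Thus $(\tilde\beta\cdot h)^2$ has mean at least $|\tilde\beta|^2/2$ and maximum at most $K^7|\tilde\beta|^2$. Since $h(-x)=-h(x)$,

$$
\mathbb P_x\big(-1/4\le\tilde\beta\cdot h\le-|\tilde\beta|/2\big)\ge1/(8K^7).
$$

Also $\mathbb P(-3/4\le\sigma G\le-\min(\sigma,1)/4)\ge cK^{-4}$. Applying Lemma 2(b) to $\tilde v$ proves (13).

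Recall $A_+$ from (5). We have $(1-A_+)\mathbf 1\{z_j>g\}\le1-M$. Lemma 2(b) and (2) therefore give $\mathbb E_x(1-A_+)\le N^{-c}$.

Put $t(x)=\max(g,-u\cdot h)$. The functions $t$, $u\cdot h$ and $A_+$ are independent of $v_j$. By (13) and the second form of Lemma 2(b), the event

$$
A_+=1,\qquad-1\le u\cdot h\le-d/4,\qquad t(x)<z_j\le t(x)+\Delta
$$

has probability at least $\Delta L^{-O(1)}$. It lies in the support of $P_g$. W.h.p. the fresh sample meets every one of these events. On this event,

$$
0\le z_j+u\cdot h\le\max(g-d/4,0)+\Delta .
$$

It follows that

$$
\hat g(\hat v)\le\alpha_j\max(g-d/4,0)+2\Delta .
$$

If $\hat g\ge g/2$, then $d<4g$, $|u|\le3d$, and $\alpha_j=1/|v_j|+O(d+\Delta/N)$. Every remaining candidate is therefore within $O(g)$ of a signed normalized row, and satisfies

$$
\hat g(\hat v)\le g/|v_j|-d/5+3\Delta .
$$

For every $j$, the accurate candidate supplied by Proposition 7 has $\hat g\ge g/|v_j|-\Delta$. There are consequently exactly $N$ groups. The winner of each group has $d\le20\Delta$ and $|\hat g-g/|v_j||\le3\Delta$. Its rescaled output is within $O(\Delta/g)\le N^{-b-2}$ of $\pm v_j$.

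This changes each field by at most $N^{-b-3/2}<g/2$, so the new layer is computed exactly on the support of $P_g$. The accuracy obtained is the same as that assumed for the preceding layers. All the required properties of the teacher are invariant under signed permutations of units. We can therefore continue through all $D\le N^b$ layers.

Apart from the single event (2), all failure probabilities are smaller than every power of $N$. All the powers of $L$ used above are absolute. This proves the theorem. ∎

### 3.3 Fine tuning and learning from labels

**Proof of Theorem 2.** On the support of $P_g$, the label is a linear threshold function of the recovered last layer. Linear programming finds an affine threshold function consistent with the labelled sample.

For a class of VC dimension $d$, every consistent hypothesis has error at most $\epsilon$, with probability $1-\delta$, after $O(\epsilon^{-1}(d\log\epsilon^{-1}+\log\delta^{-1}))$ samples [17]. Take $d=N+1$ and $\delta=e^{-N}$. ∎

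**Proof of Theorem 3.** As in [9, 10], we follow the overlap of two inputs, now retaining the margin factors. For two patterns of overlap $\rho$, let $\mathcal Tf(\rho)$ be the expectation of $f$ at their overlap after one layer, multiplied by the indicator that both pass all its margins. Averaging over all weights gives

$$
\mathbb E[M(x)y(x)M(x')y(x')]=(\mathcal T^Df_0)(x\cdot x'/N),\qquad f_0(\rho)=\tfrac2\pi\arcsin\rho .
$$

For one unit, let $p_+(\rho)$ and $p_-(\rho)$ be the probabilities that both patterns pass with equal and opposite signs, respectively. The function $\operatorname{sgn}(z)\mathbf 1\{|z|>g\}$ is odd and has squared first Hermite coefficient at most $2/\pi$. Hence, for $\rho\ge0$,

$$
0\le p_+-p_-\le\tfrac2\pi\rho+(1-\tfrac2\pi)\rho^3 .
$$

Order odd functions by their values on $[0,1]$. The operator $\mathcal T$ preserves oddness and this order, because $p_+\ge p_-$ makes each positive output overlap at least as likely as its negative.

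Let $f_1(\rho)=\rho$ and $f_2(\rho)=\operatorname{sgn}(\rho)\mathbf 1\{|\rho|>1/2\}$. In this order,

$$
0\le f_0\le f_1,\qquad
\mathcal Tf_1=(p_++p_-)^{N-1}(p_+-p_-)\le\tfrac34f_1+f_2 .
$$

Thus $0\le\mathcal T^Df_0\le(3/4)^Df_1+\sum_{n<D}\mathcal T^nf_2$. For independent uniform inputs, the proof of Lemma 1 shows that each overlap exceeds $1/2$ in modulus with probability at most $e^{-cN}$. For every fixed $|\varphi|\le1$, we obtain

$$
\mathbb E\big(\mathbb E_xMy\varphi\big)^2\le(3/4)^D+De^{-cN}\le C\tau^4,
$$

provided the constant defining $\tau$ is small enough.

Consider the run in which every query is answered by zero. Its queries and final classifier are independent of the teacher. By Markov's inequality, with probability $1-O(\tau)$ all of them satisfy $|\mathbb E_xMy\varphi|\le\tau/2$. When $Z\ge1/2$, the answers are valid and the classifier has error at least $1/2-\tau$.

For $g=0$, the input distribution is uniform almost surely. Write a general query as $\varphi_0(x)+y\varphi_1(x)$, answer it by $\mathbb E_x\varphi_0$, and repeat the argument. ∎

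## 4. Conclusion

We have carried the margin model of pre-training from one perceptron to dense random sign networks of polynomial depth. Under (1), unlabelled data determine every hidden layer in quasi-polynomial time, and fine tuning needs no more labels than the standard bound for a single perceptron. For $D=N$ and $g=N^{-3}$, correlations with the label are exponentially uninformative, although the same data reveal the hidden layers through their input distribution.

The result has definite limits. The weights are independent Gaussians, and every hidden unit has a hard, polynomially small margin. Constant margins, which remove almost all inputs, are not covered. The power of $\log N$ in the running time is large, and we have not obtained polynomial time. The algorithm is designed for this model, so the proof does not show that an auto-encoder or gradient descent finds the same solution. Whether those procedures can use the margins in a similar way remains open.
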